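\documentclass[11pt]{article}\textwidth 6.5in\textheight 9in
\usepackage{amssymb,amsmath,amsthm}\usepackage[colorlinks]{hyperref}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{dff}{Definition}

\begin{document}
\newcommand{\lea}{<^+}\newcommand{\gea}{>^+}\newcommand{\eqa}{=^+}
\newcommand{\lem}{\stackrel{\ast}{<}}
\newcommand{\gem}{\stackrel{\ast}{>}}
\newcommand{\eqm}{\stackrel{\ast}{=}}
\newcommand\K{\mathbf{K}}\newcommand\Cp{\mathbf{C}}\newcommand\I{\mathbf{I}}
\newcommand\m{\mathbf{m}}\newcommand\tb{\mathbf{t}}\newcommand\Hb{\mathbf{H}}
\newcommand\bb{\mathbf{bb}}\newcommand\ch{\mathcal{H}}\newcommand\X{\mathcal{X}}
\newcommand\R{\mathbb{R}}\newcommand\N{\mathbb{N}}\newcommand\IS{\{0,1\}^\infty}
\newcommand\one{\mathbf{1}}

\title{\vspace*{-3pc} Exact Oscillation Rates and Equilibration Times\\ of Algorithmic Thermodynamic Entropy}
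\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that under a computable measure-preserving flow on a computable probability space, a non-stationary state of finite algorithmic thermodynamic entropy has entropy below $-n$ for a fraction of order exactly $2^{-n-\K(n|\omega)}$ of any fixed time interval. Here $\omega$ has the least Turing degree of a point on the orbit. We then determine how long these fractions take to settle within a factor of two of their equilibrium values, for all $n<2^k$. If the flow is aperiodic and ergodic, then for almost every state and all large $k$, this time lies between the busy beaver numbers $\bb(k-O(1))$ and $\bb(k+O(\log k))$.
\end{abstract}

\section{Introduction}
Algorithmic thermodynamic entropy was introduced in \cite{Gacs94}, and its behavior under continuous dynamics was studied in \cite{Epstein23}. The phase space is a computable metric space $\X$ with a computable volume $\mu$, which we normalize to be a probability measure. The entropy of a state $\alpha$ is $\Hb_\mu(\alpha)=-\log\tb_\mu(\alpha)$, where $\tb_\mu$ is a universal randomness test. The dynamics are given by a \emph{flow}, which in this paper always means a computable measure-preserving transformation group $G^t$, $t\in\R$. A state is \emph{moving} if some $G^t$ does not fix it. With $L$ the Lebesgue measure, the observed rate and the equilibrium rate of fluctuations of depth $n\in\N$ are
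$$
R_\alpha(n,T)=\tfrac1T\,L\{t\in[0,T]:\Hb_\mu(G^t\alpha)<-n\},\qquad E(n)=\mu\{x:\Hb_\mu(x)<-n\}.
$$
For non-atomic $\mu$, the order of $E(n)$ is $2^{-n-\K(n)}$, where $\K$ is prefix free complexity. For a moving state with finite entropy and finite mutual information with the halting sequence, the oscillation theorem of Epstein \cite{Epstein23} gives
\begin{equation}
\label{eq:old}
2^{-n-\K(n)-c_1}<R_\alpha(n,1)<2^{-n+c_2},
\end{equation}
with the upper bound going back to \cite{Gacs94}. So a single orbit fluctuates at least at the equilibrium rate. We ask whether it fluctuates \emph{at} that rate, and if not, how long one must wait until it does.

To answer the first question, we show that the orbit has a point of least information. A sequence $\omega\in\IS$ is an \emph{oracle} of an orbit if every point of the orbit computes $\omega$, and $\omega$ computes some point of the orbit. For example, take the flow $(x+t,y+\theta t)$ on the torus, with $\theta$ computable. The binary expansion of $y-\theta x$ is an oracle of the orbit of $(x,y)$.\\

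\noindent\textbf{Theorem.} \textit{The orbit of a moving state $\alpha$ of finite entropy has an oracle $\omega$. For each $T>0$ there is a constant $c$, depending also on $\alpha$, such that for all $n$,}
$$2^{-n-\K(n|\omega)-c}<R_\alpha(n,T)<2^{-n-\K(n|\omega)+c}.$$

Thus neither side of (\ref{eq:old}) is the true rate, unless the orbit has positive volume. On an orbit of volume zero, each range $2^k\leq n<2^{k+1}$ has a depth at which the rate exceeds $2^{-n-\K(n)}$ by a factor of order at least $n$. The rates, even up to a constant factor, determine the orbit up to countably many possibilities. The theorem comes from a pointwise identity in the style of van Lambalgen's theorem \cite{Lambalgen90}. On a bounded stretch of the orbit, and up to a constant, $-\Hb_\mu$ is the randomness deficiency relative to $\omega$ of the time, measured from a suitable origin.

\subsection{Equilibrium}
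In an ergodic flow, $R_\alpha(n,T)\to E(n)$ as $T\to\infty$ for almost every $\alpha$, so each depth eventually forgets the oracle. We define the \emph{equilibration time}
$$
\tau_\alpha(k)=\inf\left\{T_0\geq 1:\tfrac12E(n)\leq R_\alpha(n,T)\leq 2E(n)\textrm{ for all }n<2^k\textrm{ and all }T\geq T_0\right\}.
$$
For the rotation of a circle with period one, $\tau_\alpha(k)=1$. A flow is \emph{aperiodic} if its periodic points, including the stationary ones, have measure zero. All aperiodic ergodic flows turn out to equilibrate on the same time scale, however fast they mix. Let $\bb(k)$ be the largest number of plain Kolmogorov complexity at most $k$.\\

\noindent\textbf{Theorem.} \textit{For an aperiodic ergodic flow there is a constant $c$ with the following property. If $\alpha$ has finite entropy and finite mutual information with the halting sequence, then for all large $k$,}
$$\bb(k-c)\leq\tau_\alpha(k)\leq\bb(k+c\lceil\log k\rceil).$$

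The closest earlier results are for discrete time. Ergodic averages of r.e.\ open sets converge at all random points \cite{BDHMS12,FGMN12}, and these theorems give no rate. For computable observables of ergodic systems the convergence is effective \cite{AGT10,GHR10}, and our upper bound adapts the argument of \cite{GHR10}. Building slowly converging observables from towers is a classical method \cite{Krengel78}. Here the observable is given, and the construction has to fit inside the weight that a universal test allows it. Busy beaver functions as moduli of convergence of lower computable series are studied in \cite{Andreev16}. Epstein's later results, surveyed in \cite{Epstein24}, concern oscillation in discrete ergodic dynamics and the synchronization of two systems. We know of no earlier determination of the rate along an orbit or of the equilibration time.

\subsection{The Halting Sequence}
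Our proofs show where the assumption about the halting sequence matters. The lower bound in (\ref{eq:old}) holds without it for every moving state (Corollary \ref{cor:all}). The lower bound on $\tau_\alpha$ needs neither this assumption nor ergodicity (Theorem \ref{thr:lower}). But without the assumption, $\tau_\alpha$ has no upper bound at all.\\

\noindent\textbf{Theorem.} \textit{For every aperiodic flow and every function $h:\N\to\N$, some state $\alpha$ of finite entropy has $\tau_\alpha(k)\geq h(k)$ for infinitely many $k$.}

\section{Computable Probability Spaces}
\label{sec:spaces}
This section fixes notation, recalls what we need from \cite{HoyrupRo09}, and proves two lemmas about tests. Throughout, $\X$ is a complete computable metric space with distance $d$, and $\mu$ is a computable Borel probability measure on it. Logarithms are base 2. The symbols $\lea,\gea,\eqa$ denote (in)equalities up to an additive constant, and $\lem,\gem,\eqm$ up to a positive factor. Plain complexity is $\Cp$, algorithmic probability is $\m\eqm2^{-\K}$, and $\ch$ is the halting sequence. A \emph{name} of a point is an encoded fast Cauchy sequence of ideal points converging to it.

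\begin{thr}[\cite{HoyrupRo09}]
\label{thr:HR}
A probability measure $\nu$ on $\X$ is computable if and only if the measures of r.e.\ open sets are uniformly lower computable. For such $\nu$ the following hold.
\begin{enumerate}
\item The integral of a lower computable $f:\X\to[0,\infty]$ is lower computable, and that of a computable $f:\X\to[0,1]$ is computable, uniformly in $f$.
\item There is a sequence of open balls, with ideal centers, uniformly computable radii and $\nu$-null spheres, such that every r.e.\ open set is uniformly an effective union of them. We call them the basis balls of $\nu$.
\item There is a lower computable $\tb_\nu$ with $\int\tb_\nu d\nu\leq1$ such that $f\lem\tb_\nu$ for each lower computable $\nu$-integrable $f\geq0$. A point is $\nu$-random if $\tb_\nu$ is finite there. A $\nu$-random point belongs to every r.e.\ open set of measure one.
\end{enumerate}
\end{thr}

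By \emph{random} we mean $\mu$-random, which is the same as having finite entropy. An open set containing a random point has positive measure. The \emph{exterior} of the ball $B(s,r)$ is $\{x:d(x,s)>r\}$. A \emph{simple set} is a finite union of basis balls of $\mu$, and its exterior is the intersection of their exteriors. A random point lies either in a given simple set or in its exterior. Boolean combinations of simple sets have uniformly computable measures, and simple sets approximate every Borel set in measure.

\begin{dff}
A \emph{flow} is a computable map $(t,x)\mapsto G^tx$ from $\R\times\X$ to $\X$ such that $G^0$ is the identity, $G^{s+t}=G^sG^t$, and each $G^t$ preserves $\mu$. The time average of $g$ is $M_Tg(x)=\frac1T\int_0^Tg(G^tx)dt$.
\end{dff}
If $T$ is rational and $g\geq0$ is (lower) computable, then so is $M_Tg$, uniformly.

\begin{dff}[\cite{Levin74,Epstein23}]
For $\xi\in\IS$, let $\I(\xi:\ch)=\log\sum_{x,y}\m(x|\xi)\m(y|\ch)2^{\K(x)+\K(y)-\K(x,y)}$, with $x,y$ ranging over strings. For $\alpha\in\X$, $\I(\alpha:\ch)$ is the infimum of $\I(\xi:\ch)$ over the names $\xi$ of $\alpha$.
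\end{dff}
Keeping only the terms with $x=y$, we see that if $\I(\alpha:\ch)<\infty$, then $\alpha$ has a name $\xi$ with
\begin{equation}
\label{eq:diag}
\sum_y\m(y|\xi)\m(y|\ch)/\m(y)<\infty.
\end{equation}

\begin{lmm}
\label{lmm:small}
Let a partial computable map assign to strings $y$ an r.e.\ open set $Z_y$ and a number $j_y\in\N$. Let $\xi$ be a name of a random point $\alpha$. Then $2^{j_y}\m(y)\lem\m(y|\xi)$ for all $y$ such that $\alpha\in Z_y$ and $\mu(Z_y)\leq2^{-j_y}$. In particular, $j_y\lea\K(y)$ for these $y$.
\end{lmm}
\begin{proof}
Write $Z_y$ as an increasing effective union of simple sets, and let $Z'_y$ be the union of those with measure less than $2^{1-j_y}$. The sets $Z'_y$ are uniformly r.e.\ open, and $Z'_y=Z_y$ if $\mu(Z_y)\leq2^{-j_y}$. The function $\sum_y\m(y)2^{j_y}\one_{Z'_y}$ is lower computable with integral at most 2, so it is finite at $\alpha$. Its terms at $\alpha$ form a summable sequence that is lower computable from $\xi$. Hence they are $\lem\m(y|\xi)$.
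\end{proof}

For $\omega\in\IS$, let $\tb_L(t|\omega)$ be the universal test on $(\R,L)$ relative to $\omega$. One oracle machine lower computes it, its integral is at most 1 for every $\omega$, and it dominates every integrable function that is lower computable from $\omega$. The next lemma is a form of the standard comparison between expectation-bounded and probability-bounded tests; see \cite{BGHRS11}.

\begin{lmm}
\label{lmm:line}
Let $J$ be a bounded interval of positive length and let $u$ be measurable with $u(t)\eqm\tb_L(t|\omega)$ on $J$. Then $L\{t\in J:u(t)>2^n\}\eqm2^{-n-\K(n|\omega)}$.
\end{lmm}
\begin{proof}
Suppose $u\leq2^c\tb_L(\cdot|\omega)$. The numbers $2^nL\{t:\tb_L(t|\omega)>2^{n-c}\}$ are lower computable from $\omega$, and their sum over $n\in\N$ is at most $2^{c+1}$. So they are $\lem\m(n|\omega)$, which gives the upper bound.

For the lower bound, fix a rational $q$ in the interior of $J$ and let $J_n=(q,q+2^{-n-\K(n|\omega)})$. The function $\sum_n2^n\one_{J_n}$ is lower computable from $\omega$ and has integral at most 1. So for some $c'\in\N$ and all $n$, $u>2^n$ on $J\cap J_{n+c'}$. This interval has length $\gem2^{-n-\K(n|\omega)}$.
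\end{proof}

We write $e(n)=2^nE(n)$. This sequence is lower computable and $\sum_ne(n)\leq2\int\tb_\mu d\mu\leq2$, so $e(n)\lem2^{-\K(n)}$. If $\mu$ is non-atomic, then
\begin{equation}
\label{eq:equilibrium}
e(n)\eqm2^{-\K(n)}.
\end{equation}
The lower bound in (\ref{eq:equilibrium}) is \cite[Theorem 9]{Epstein23} with both measures equal to $\mu$. It also follows from Lemma \ref{lmm:line}, since $(\X,\mu)$ is then isomorphic to $([0,1],L)$ as a computable probability space \cite{HoyrupRo09}.

\section{Cross Sections}
\label{sec:cross}
In this section we construct a computable clock near a moving state $\alpha$, and use it to turn tests on the time axis into tests on the phase space. The clock is Whitney's construction of a local cross section \cite{Whitney33}, which is effective as it stands.

\begin{lmm}
\label{lmm:clock}
If $\alpha$ is moving, there are a rational $\epsilon>0$, a basis ball $W\ni\alpha$ of $\mu$, and a computable $\varphi:W\to(-\epsilon,\epsilon)$ such that $\varphi(G^vx)=\varphi(x)+v$ whenever $x,G^vx\in W$ and $|v|<2\epsilon$.
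\end{lmm}
\begin{proof}
By continuity, $G^a\alpha\neq\alpha$ for some rational $a>0$. Choose an ideal point $s$ with $d(G^a\alpha,s)>d(\alpha,s)$. The function $\theta(x)=\int_0^ad(G^ux,s)du$ is computable, and
$$\frac{d}{dt}\theta(G^tx)=d(G^{t+a}x,s)-d(G^tx,s).$$
The right side is continuous in $(t,x)$ and positive at $(0,\alpha)$. So for some rational $\epsilon>0$ it is positive for $|t|\leq3\epsilon$ and $x$ near $\alpha$. Fix a rational $q$ strictly between $\theta(G^{-\epsilon}\alpha)$ and $\theta(G^\epsilon\alpha)$. Take $W$ so small that for $x\in W$ the derivative is positive on $|t|\leq3\epsilon$, and $\theta(G^{-\epsilon}x)<q<\theta(G^\epsilon x)$.

For $x\in W$, the equation $\theta(G^{-t}x)=q$ has exactly one solution $t=\varphi(x)$ with $|t|\leq3\epsilon$. This solution lies in $(-\epsilon,\epsilon)$, and it is computable from $x$ by strict monotonicity. If $G^vx\in W$ and $|v|<2\epsilon$, then $t=\varphi(G^vx)-v$ is also such a solution, so it equals $\varphi(x)$.
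\end{proof}

For $x\in W$ put $\pi(x)=G^{-\varphi(x)}x$, and let $\beta=\pi(\alpha)$. The map $\pi$ is computable on $W$, and $\pi(G^vx)=\pi(x)$ under the conditions of Lemma \ref{lmm:clock}. Fix $\eta\in(0,\epsilon)$ such that $G^u\alpha\in W$ for $|u|<\eta$. For these $u$,
\begin{equation}
\label{eq:arc}
\pi(G^u\alpha)=\beta,\qquad\varphi(G^u\alpha)=\varphi(\alpha)+u,\qquad G^u\alpha=G^{\varphi(\alpha)+u}\beta.
\end{equation}

\begin{lmm}
\label{lmm:transfer}
Let $f:\X\times\R\to[0,\infty]$ be lower computable, with $\int f(y,t)dt\leq1$ for all $y$. Then on each bounded interval of times, $f(\beta,t)\lem\tb_\mu(G^t\beta)$.
\end{lmm}
\begin{proof}
Let $\rho(x)=L\{v:|v|<2\epsilon,\ G^vx\in W\}$. Define $F(x)=\rho(x)f(\pi(x),\varphi(x))$ on $W$, and $F=0$ elsewhere. Then $F$ is lower computable. Replacing $x$ by $G^{-v}x$ in the inner integral,
\begin{align*}
\int Fd\mu&=\int_{-2\epsilon}^{2\epsilon}\int_{W\cap G^{-v}W}f(\pi(x),\varphi(x))\,d\mu(x)\,dv\\
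&=\int_{-2\epsilon}^{2\epsilon}\int_{G^vW\cap W}f(\pi(x),\varphi(x)-v)\,d\mu(x)\,dv\\
&\leq\int_W\int_\R f(\pi(x),t)\,dt\,d\mu(x)\leq1.
\end{align*}
So $F\lem\tb_\mu$. For $|u|<\eta$ we have $\rho(G^u\alpha)\geq2\eta$. By (\ref{eq:arc}), the lemma holds on the interval $J_0=(\varphi(\alpha)-\eta,\varphi(\alpha)+\eta)$.

For a rational $q$, apply this to the function $f(y,t+q)$. Since $\tb_\mu\circ G^{-q}$ is a test, for $t\in J_0$,
$$f(\beta,t+q)\lem\tb_\mu(G^t\beta)\lem\tb_\mu(G^{t+q}\beta).$$
Finitely many rational translates of $J_0$ cover any bounded interval.
\end{proof}

\section{Entropy Along an Orbit}
In this section we prove the first main result, Theorem \ref{thr:rate}, and compare it with the bounds in (\ref{eq:old}).

\begin{dff}[Oracle of an Orbit]
A sequence $\omega\in\IS$ is an \emph{oracle} of an orbit if it is computable from every name of every point of the orbit, and it computes a name of some point of the orbit.
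\end{dff}
Two oracles of the same orbit compute each other. So up to an additive constant, $\K(n|\omega)$ depends only on the orbit.

\begin{thr}
\label{thr:normal}
Let $\alpha$ be moving and random. Its orbit has an oracle $\omega$ and a point $\beta$ such that on each bounded interval of times,
$$\Hb_\mu(G^t\beta)\eqa-\log\tb_L(t|\omega).$$
This oracle is random for a computable measure on $\IS$. It is computable if and only if the orbit has positive measure.
\end{thr}
\begin{proof}
We use $W,\pi,\beta,\eta$ from Section \ref{sec:cross}. The number $\mu(W)$ is positive and computable. By Theorem \ref{thr:HR}, $\nu(A)=\mu(\pi^{-1}A)/\mu(W)$ is a computable probability measure. The function equal to $\tb_\nu\circ\pi$ on $W$ and to 0 elsewhere is lower computable and $\mu$-integrable. So it is finite at $\alpha$, and $\beta$ is $\nu$-random.

We pass to the binary representation of $(\X,\nu)$ from \cite{HoyrupRo09}. Let $U_i^1$ be the $i$th basis ball of $\nu$, and let $U_i^0$ be its exterior. For a string $w$ let $\Gamma(w)=\bigcap_{i\leq|w|}U_i^{w_i}$. These sets are uniformly r.e.\ open, and those of a given length are disjoint with a union of $\nu$-measure one. So there is a unique $\omega$ such that $\beta\in\Gamma(w)$ for all prefixes $w$ of $\omega$.

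Every name of $\beta$ computes $\omega$. Conversely, $\omega$ lists the basis balls containing $\beta$, so it computes a name of $\beta$. Given any point $x=G^s\alpha$ of the orbit, take a rational $q$ with $|s+q|<\eta$. Then $\beta=\pi(G^qx)$ by (\ref{eq:arc}), so every name of $x$ computes $\omega$. Thus $\omega$ is an oracle of the orbit.

For $S\in\N$, the function $x\mapsto\int_{-S}^S\tb_\mu(G^tx)dt$ is lower computable and $\mu$-integrable, hence finite at $\alpha$. So $t\mapsto\tb_\mu(G^t\beta)$ is integrable on bounded intervals. It is also lower computable from $\omega$. Hence $\tb_\mu(G^t\beta)\lem\tb_L(t|\omega)$ on each bounded interval.

For the reverse inequality, let $\tb_L^w$ be the part of $\tb_L(\cdot|\cdot)$ enumerated by computations that read only the prefix $w$ of the oracle. It increases with $w$ and has integral at most 1. Define the lower computable function
$$f(y,t)=\sup\{\tb_L^w(t):y\in\Gamma(w)\}.$$
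For each $y$, the strings $w$ with $y\in\Gamma(w)$ form a chain, so $\int f(y,t)dt\leq1$. Since $f(\beta,t)=\tb_L(t|\omega)$, Lemma \ref{lmm:transfer} gives the inequality.

Finally, $\nu'(w\IS)=\nu(\Gamma(w))$ defines a computable probability measure. A $\nu'$-test pulls back through the sets $\Gamma(w)$ to a $\nu$-test, so $\omega$ is $\nu'$-random. A random sequence of a computable measure is computable exactly when it is an atom, and
$$\nu'\{\omega\}=\nu\{\beta\}=\mu(\pi^{-1}\{\beta\})/\mu(W).$$
The set $\pi^{-1}\{\beta\}$ lies in the orbit. It contains the arc $\{G^u\alpha:|u|<\eta\}$, countably many translates of which cover the orbit. So it has positive measure exactly when the orbit does.
\end{proof}

\begin{thr}[Exact Oscillation Rate]
\label{thr:rate}
Let $\alpha$ be moving and random, and let $\omega$ be an oracle of its orbit. For each bounded interval $J$ of positive length, with constants independent of $n$,
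$$L\{t\in J:\Hb_\mu(G^t\alpha)<-n\}\eqm2^{-n-\K(n|\omega)}.$$
\end{thr}
\begin{proof}
We may take the oracle of Theorem \ref{thr:normal}. Since $G^t\alpha=G^{t+\varphi(\alpha)}\beta$, this is Lemma \ref{lmm:line} for the function $u(t)=\tb_\mu(G^t\beta)$ on the interval $J+\varphi(\alpha)$.
\end{proof}

Multiplying $u$ by a constant gives the same formula for the threshold $\Hb_\mu(\alpha)-n$ used in \cite{Epstein23}.

\begin{cor}
\label{cor:all}
Every moving $\alpha$ has $R_\alpha(n,1)\gem2^{-n-\K(n)}$.
\end{cor}
\begin{proof}
If the orbit has no random point, then $R_\alpha(n,1)=1$. If $G^s\alpha$ is random, apply Theorem \ref{thr:rate} to it with $J=[-s,1-s]$, and use $\K(n|\omega)\lea\K(n)$.
\end{proof}

The assumption that $\alpha$ moves, which is not stated in \cite{Epstein23}, is necessary. At a stationary random point, $R_\alpha(n,1)=0$ for large $n$.

\begin{cor}
\label{cor:compare}
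Let $\alpha$ be moving and random, and let $\omega$ be an oracle of its orbit.
\begin{enumerate}
\item If the orbit has positive measure, then $R_\alpha(n,1)\eqm2^{-n-\K(n)}$. Otherwise, for each $k$ there is an $n\in[2^k,2^{k+1})$ with $R_\alpha(n,1)\gem n2^{-n-\K(n)}$.
\item $\liminf_n2^{n+\K(n)}R_\alpha(n,1)<\infty$ if and only if Chaitin's $\Omega$ is Martin-L\"of random relative to $\omega$. This holds for almost every moving $\alpha$, and fails if $\omega$ computes $\ch$.
\item Only countably many orbits contain a moving random $\alpha'$ with $R_{\alpha'}(n,1)\eqm R_\alpha(n,1)$.
\end{enumerate}
\end{cor}
\begin{proof}
We take $\omega$ from Theorem \ref{thr:normal} and use Theorem \ref{thr:rate} throughout.

(1) In the first case $\omega$ is computable. In the second, it is a noncomputable random sequence of a computable measure. Such a sequence computes a Martin-L\"of random sequence $z$ \cite{ZvonkinLe70,Kautz91}. By the ample excess lemma \cite{MillerYu08}, $\K(z_1\dots z_k)\gea k+\K(k|z)$. Let $n$ have binary notation $1z_1\dots z_k$. Then $\K(n|\omega)\lea\K(k|z)$, so $\K(n)-\K(n|\omega)\gea k$.

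(2) By \cite{Miller09}, $\liminf_n(\K(n)-\K(n|\omega))<\infty$ if and only if $\Omega$ is Martin-L\"of random relative to $\omega$. The claim for almost every $\alpha$ follows from Fatou's lemma, because $\int R_\alpha(n,1)d\mu(\alpha)=E(n)\lem2^{-n-\K(n)}$. The last claim holds because $\ch$ computes $\Omega$.

(3) An oracle $\omega'$ of such an orbit has $\K(\cdot|\omega')\eqa\K(\cdot|\omega)$. Identifying strings with numbers,
$$\K(\omega'_1\dots\omega'_k|\omega)\eqa\K(\omega'_1\dots\omega'_k|\omega')\lea\K(k|\omega')\eqa\K(k|\omega).$$
So $\omega'$ is $\K$-trivial relative to $\omega$. There are countably many such sequences, by Chaitin's theorem \cite[Chapter 11]{DowneyHi10}, and each computes names of only countably many points.
\end{proof}

\section{Computable Towers}
The lower bounds on the equilibration time need small sets that are visited far too often by some states, for a long time. In this section we obtain them from the Rokhlin lemma for flows.

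\begin{thr}[\cite{Lind75}]
\label{thr:Rokhlin}
Let $G$ be aperiodic and $S,\delta>0$. There are a Borel set $Y$ and a finite measure $\sigma$ on $Y$ such that $(y,t)\mapsto G^ty$ maps $Y\times[0,S)$ injectively onto a set of measure greater than $1-\delta$, and carries $\sigma\times L$ to the restriction of $\mu$ to that set.
\end{thr}
In an aperiodic flow every orbit has measure zero, since an orbit that is not periodic contains infinitely many disjoint translates of each of its bounded arcs. Hence $\mu$ and $\sigma$ are non-atomic.

\begin{lmm}
\label{lmm:tower}
Let $G$ be aperiodic. Given positive integers $r,T,\Lambda$ and a rational $\delta>0$, one can compute simple sets $A_i$ and $V_{i,l}$, for $1\leq i\leq r$ and $1\leq l\leq\Lambda$, such that
\begin{enumerate}
\item $\mu(\bigcup_iA_i)>1-\delta$, $\ \mu(A_i)<2/r$, and $\mu(V_{i,l})<2^{2-l}/r$;
\item $M_T\one_{V_{i,l}}(x)>2^{-l}$ for all $x\in A_i$.
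\end{enumerate}
\end{lmm}
\begin{proof}
Apply Theorem \ref{thr:Rokhlin} with error $\delta/2$ and an integer height $S>T+2T/\delta$. Split $Y$ into $r$ parts $Y_i$ of equal $\sigma$-measure. Let
\begin{align*}
A_i^*&=\{G^ty:y\in Y_i,\ 0\leq t<S-T\},\\
V_{i,l}^*&=\{G^ty:y\in Y_i,\ 0\leq t<S,\ t-\lfloor t\rfloor<2^{1-l}\}.
\end{align*}
Then $\mu(\bigcup_iA_i^*)>1-\delta$, $\mu(A_i^*)\leq1/r$, and $\mu(V_{i,l}^*)\leq2^{1-l}/r$. As $T$ is an integer, $M_T\one_{V_{i,l}^*}=2^{1-l}$ on $A_i^*$.

Approximate $A_i^*$ and $V_{i,l}^*$ in measure by simple sets $A_i'$ and $V_{i,l}$. Let
$$O_i=\{x:M_T\one_{V_{i,l}}(x)>2^{-l}\textrm{ for all }l\leq\Lambda\}.$$
The operator $M_T$ does not increase $L^1$ norms. So by Markov's inequality, $\mu(A_i^*\setminus O_i)$ tends to 0 as the approximations improve. Thus there are simple sets with
$$\mu(A_i')<2/r,\qquad\mu(V_{i,l})<2^{2-l}/r,\qquad\mu\Big(\bigcup_i(A_i'\cap O_i)\Big)>1-\delta.$$
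The sets $O_i$ are r.e.\ open, uniformly in the $V_{i,l}$. So these conditions are semi-decidable, and a search finds simple sets that satisfy them. Then enumerate each $A_i'\cap O_i$ as a union of basis balls, until the finite unions $A_i$ obtained so far have $\mu(\bigcup_iA_i)>1-\delta$.
\end{proof}

\section{Equilibration Time}
This section proves the remaining two theorems of the introduction. The bounds on $\tau_\alpha$ are Theorems \ref{thr:lower} and \ref{thr:upper}, and the last result is Theorem \ref{thr:exotic}. We write $I_k$ for the set of integers in $[2^k,2^{k+1})$.

For the lower bound, each column of a tower is given a few depths from $I_k$, and receives extra fluctuations of those depths. The difficulty is that $E(n)$ is not computable, so a chosen depth may later turn out to have a large equilibrium rate. At a busy beaver time few such depths are still undiscovered. With four depths per column, the columns that are unlucky in all four are so rare that a random point eventually avoids them.

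\begin{thr}
\label{thr:lower}
If $G$ is aperiodic, there is a constant $c_0$ such that every random $\alpha$ has $\tau_\alpha(k)\geq\bb(k-c_0)$ for all large $k$.
\end{thr}
\begin{proof}
The sequence $k\mapsto\sum_{n\in I_k}e(n)$ is lower computable and summable, so it is at most $2^{b-\K(k)}$ for some $b\in\N$. Given $k\geq b+5$ and $\kappa\in\N$, call $n\in I_k$ \emph{heavy} if $e(n)>2^{b+1-\kappa-k}$. The heavy numbers can be enumerated, uniformly in $(k,\kappa)$. If $\kappa=\K(k)$, there are fewer than $2^{k-1}$ of them. Put $l(n)=n+\kappa+k-b-2$, so that
\begin{equation}
\label{eq:light}
2^{-l(n)}\geq2E(n)\quad\textrm{if $n\in I_k$ is not heavy.}
\end{equation}

For a triple $y=(k,\kappa,T)$ with $T$ a positive integer, let $N_y$ be the set of $n\in I_k$ that are not enumerated as heavy within $T$ steps. If $N_y$ is empty, let $f_y=0$. Otherwise apply Lemma \ref{lmm:tower} with this $T$, with $\Lambda=\max_{n\in I_k}l(n)$ and $\delta=2^{-2k}$, and with the $r=|N_y|^4$ indices $i$ identified with the quadruples in $N_y^4$. Define
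$$f_y=\sum_{i=(n_1,\dots,n_4)}\ \sum_{j=1}^42^{n_j}\one_{V_{i,l(n_j)}},\qquad\textrm{so that}\quad\int f_yd\mu\leq2^{b+6-\kappa-k}.$$
We add these functions over an r.e.\ set of indices:
$$f=\sum_{c\geq1}\ \sum_{k\geq b+5}\ \sum_{\kappa\geq\K(k)}\ \sum_{T:\,\Cp(T)\leq k-2c}2^cf_{(k,\kappa,T)}.$$
The function $f$ is lower computable. The innermost sum has fewer than $2^{k-2c+1}$ terms, so $\int fd\mu\lem\sum_c2^{-c}\sum_k2^{-\K(k)}<\infty$. Fix $c\geq1$ with $2^{1-c}f\leq\tb_\mu$.

From now on $k$ is large, $T=\bb(k-2c)$, and $y=(k,\K(k),T)$. Then $\tb_\mu\geq2f_y$. So if $n$ is a coordinate of $i$, we have $\tb_\mu>2^n$ on $V_{i,l(n)}$. By Lemma \ref{lmm:tower} and (\ref{eq:light}),
\begin{equation}
\label{eq:excess}
R_x(n,T)>2E(n)\quad\textrm{if $x\in A_i$ and $n$ is a coordinate of $i$ that is not heavy.}
\end{equation}

We claim that $N_y$ has fewer than $2^a$ heavy elements, where $a=\lceil k/2\rceil$. Let $p$ be the number of heavy elements of $I_k$, divided by $2^a$ and rounded down. From $k$, $\K(k)$ and $p$, one can compute the first step by which $p2^a$ heavy numbers have been enumerated. This step has plain complexity at most $k/2+O(\log k)\leq k-2c$, so it is at most $T$. This proves the claim.

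Since $|N_y|>2^{k-1}$, the fraction of heavy elements in $N_y$ is at most $2^{2-k/2}$. So the fraction of quadruples with four heavy coordinates is at most $2^{8-2k}$. Let $Z_y$ be the union of the sets $A_i$ over these quadruples, together with the exterior of $\bigcup_iA_i$. It is r.e.\ open uniformly in $y$, and
$$\mu(Z_y)\leq2\cdot2^{8-2k}+2^{-2k}\leq2^{10-2k}.$$
Let $\alpha$ be random. If $\alpha\in Z_y$, then Lemma \ref{lmm:small} gives $2k\lea\K(y)\leq k+O(\log k)$. So for large $k$, $\alpha\notin Z_y$, and $\alpha$ lies in some $A_i$ where $i$ has a coordinate that is not heavy. By (\ref{eq:excess}), $\tau_\alpha(k+1)\geq\bb(k-2c)$. Take $c_0=2c+1$.
\end{proof}

\begin{thr}
\label{thr:upper}
Let $G$ be ergodic and $\mu$ non-atomic. There are integers $T_k$ with $\Cp(T_k)\leq k+O(\log k)$ such that for almost every $\alpha$, and for every random $\alpha$ with $\I(\alpha:\ch)<\infty$,
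$$\lim_{k\to\infty}\ \sup_{n<2^k,\ T\geq T_k}\left|\frac{R_\alpha(n,T)}{E(n)}-1\right|=0.$$
In particular, these $\alpha$ have $\tau_\alpha(k)\leq T_k\leq\bb(k+O(\log k))$ for all large $k$.
\end{thr}
\begin{proof}
Let $U_n=\{x:\tb_\mu(x)>2^n\}$. Choose uniformly computable $g_{n,s}:\X\to[0,1]$ that increase to $\one_{U_n}$ as $s\to\infty$, with $g_{n,s}=0$ for $n>s$. For $k\geq2$ let $\lambda=\lceil\log k\rceil$ and $j=k+5\lambda$. Let $p$ be the largest integer with $p2^{-j}<\sum_ne(n)$, and put $y_k=(k,p)$. We have $0\leq p<2^{j+1}$, and $y_k$ is computable from $k$ and $\ch$.

Given $y_k$, we search for an $s$ with $\sum_n2^n\int g_{n,s}d\mu>p2^{-j}$, and write $g_n=g_{n,s}$. Then
$$\sum_n2^n\Big(E(n)-\int g_nd\mu\Big)<2^{-j}.$$
Next, as in \cite{GHR10}, we search for a positive integer $S$ with $\sum_n2^n\|M_Sg_n-\int g_nd\mu\|_1<2^{-j}$. This is a finite sum of computable numbers, and $S$ exists by the mean ergodic theorem. Let $T_k=S2^{2^k+j}$. It is computable from $y_k$, so $\Cp(T_k)\leq k+O(\log k)$. The function
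$$D=\sum_n2^n\Big((\one_{U_n}-g_n)+\Big|M_Sg_n-\int g_nd\mu\Big|\Big)$$
is nonnegative and lower computable from $y_k$, and $\int Dd\mu<2^{1-j}$. Let
$$Z_{y_k}=\{x:M_TD(x)>2^{-k-3\lambda}\textrm{ for some }T>0\}.$$
Rational $T$ suffice, so this set is r.e.\ open given $y_k$. By the maximal ergodic theorem, $\mu(Z_{y_k})\leq2^{1-2\lambda}\leq2/k^2$.

By the Borel--Cantelli lemma, almost every point lies in only finitely many $Z_{y_k}$. The same is true of a random $\alpha$ with $\I(\alpha:\ch)<\infty$. Indeed, take a name $\xi$ that satisfies (\ref{eq:diag}). If $\alpha\in Z_{y_k}$, then Lemma \ref{lmm:small} gives $\m(y_k|\xi)/\m(y_k)\gem k^2$, while $\m(y_k|\ch)\gem k^{-2}$. So each such $k$ contributes a term $\gem1$ to the convergent series (\ref{eq:diag}).

Now suppose $\alpha\notin Z_{y_k}$, $n<2^k$ and $T\geq T_k$. Evaluating all functions at $\alpha$,
\begin{align*}
R_\alpha(n,T)-E(n)={}&M_T(\one_{U_n}-g_n)+M_T\Big(M_Sg_n-\int g_nd\mu\Big)\\
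&+(M_Tg_n-M_TM_Sg_n)-\Big(E(n)-\int g_nd\mu\Big).
\end{align*}
Since $0\leq g_n\leq1$, the third term is at most $S/T$ in absolute value. Therefore
$$2^n|R_\alpha(n,T)-E(n)|\leq M_TD(\alpha)+2^nS/T+2^{-j}\leq3\cdot2^{-k}k^{-3}.$$
By (\ref{eq:equilibrium}), $2^nE(n)\gem2^{-\K(n)}\gem2^{-k}k^{-2}$. So the relative error is $O(1/k)$.
\end{proof}

The last theorem shows that randomness alone cannot replace the assumption $\I(\alpha:\ch)<\infty$. Let $P_0=\{x:\tb_\mu(x)\leq2\}$. This is a closed set of random points, with measure at least $1/2$.

\begin{thr}
\label{thr:exotic}
Let $G$ be aperiodic and $h:\N\to\N$. The states $\alpha\in P_0$ with $\tau_\alpha(k)\geq h(k)$ for infinitely many $k$ are comeager in $P_0$. In particular, such states exist.
\end{thr}
\begin{proof}
We may assume $h\geq1$. For $k_0\in\N$, consider the open set
$$O(k_0)=\{x:R_x(n,T)>2E(n)\textrm{ for some }k\geq k_0,\ n\in I_k,\ T\geq h(k+1)\}.$$
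By the Baire category theorem, it is enough to show that $O(k_0)$ meets every nonempty intersection $P$ of $P_0$ with a closed ideal ball. The complement of $P$ is r.e.\ open and misses a random point. So $\mu(P)>4\gamma$ for some rational $\gamma>0$. Write this complement as an increasing effective union of simple sets $Q_s$, $s\geq1$. Choose a computable summable sequence of rationals $\epsilon_s>\mu(Q_{s+1}\setminus Q_s)$. After dropping finitely many terms and renumbering, $\sum_s\epsilon_s<\gamma^2/4$.

For each $k\geq4$ we run the following construction separately. At stage $s=1,2,\dots$, let $r_{k,s}=\lfloor2^{k-1}\gamma/\epsilon_s\rfloor$, so that
$$2^{k-2}\gamma/\epsilon_s\leq r_{k,s}\leq2^{k-1}\gamma/\epsilon_s.$$
Apply Lemma \ref{lmm:tower} with $r=r_{k,s}$, $T=s$, $\Lambda=2^{k+1}+k$ and $\delta=\gamma$. For each $n\in I_k$ in turn, search for an $i$ with
$$\mu(A_i\setminus Z)>\gamma/r_{k,s},$$
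where $Z$ is the union of $Q_s$ and all sets $A(k,\cdot,\cdot)$ chosen so far. Put $A(k,s,n)=A_i$ and $V(k,s,n)=V_{i,n+k-3}$. The search succeeds. Indeed, the sets $A(k,\cdot,\cdot)$ have total measure at most $\sum_s2^{k+1}/r_{k,s}\leq\sum_s8\epsilon_s/\gamma<2\gamma$. So $\mu(Z)<1-2\gamma$, and $\mu(\bigcup_iA_i\setminus Z)>\gamma$.

The function $\sum_{k,s,n}k2^n\one_{V(k,s,n)}$ is lower computable. Its integral is at most
$$\sum_{k,s}2^5k/r_{k,s}\leq\sum_{k,s}2^{7-k}k\epsilon_s/\gamma<\infty.$$
Hence we can fix a $k\geq k_0$ such that $\tb_\mu>2^n$ on $V(k,s,n)$, for all $s$ and all $n\in I_k$. By Lemma \ref{lmm:tower}, $R_x(n,s)>2^{3-k-n}$ for $x\in A(k,s,n)$.

Since $\sum_ne(n)\leq2$, at least $2^{k-1}$ numbers $n\in I_k$ have $e(n)\leq2^{2-k}$, that is, $2E(n)\leq2^{3-k-n}$. Let $s_1=h(k+1)$. For these $n$ and all $s\geq s_1$, the sets $A(k,s,n)$ lie in $O(k_0)$. By construction, they cover a part of $\X\setminus Q_{s_1}$ of measure at least
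$$\sum_{s\geq s_1}2^{k-1}\gamma/r_{k,s}\geq\sum_{s\geq s_1}\epsilon_s>\mu\big(\X\setminus(Q_{s_1}\cup P)\big).$$
So one of them meets $P$.
\end{proof}

\end{document}
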